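# Sharp Bounds on the Interaction Order Created by Normal Site Effects in Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integrating site effects out of a graphical log-linear model can create interactions among all of the responses. We determine how high an order of interaction is needed to approximate the resulting table at a fixed covariate value. Suppose that the effects are normal, that cliques have at most $\omega$ vertices, and that each log odds between two cells varies over sites with variance at most $v\ge1$. Then a log-linear model of order $O(\omega\{v+\sqrt v\log(1/\delta)\})$ matches every log cell probability to within $\delta\le1$, whatever the number of responses and the fixed effects. For pairwise models, large $v$ and $\delta\le1/10$, this is optimal up to a constant factor. Moreover, there are binary models on graphs of maximum degree three for which every log-linear model of order at most $cv$ has Kullback–Leibler error at least $cv$, where $c>0$ is an absolute constant. The upper bound fails for non-normal effects.

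*Key words and phrases:* contingency table, graphical models, interaction order, marginalization, polynomial approximation, random effects

## 1 Introduction

A graphical log-linear model describes a large contingency table through interactions among a few variables at a time. When tables are collected at many sites, these interactions may be allowed to vary at random between sites. The table for the whole population is then a mixture, and it need not share the simple structure of the individual sites.

Johnson and Hoeting (2003) studied this problem for their random effects discrete regression (REDR) model. Their Proposition 6.2 states that the graph survives marginalization if it is *preservative*, meaning that each connected set of responses is complete and has common parents. For any other graph they add edges until this holds. A connected graph on $n$ responses is thereby replaced by a saturated model, with interactions of order $n$. We ask how much of this order can be saved if the marginal table only has to be approximated.

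Exact marginalization in graphical models was treated by Asmussen and Edwards (1983) and Frydenberg (1990), and Külske (1999) showed that the joint law of a lattice model and its random parameters can fail to be Gibbsian. The work closest to our question concerns latent trait models. Holland (1990) expressed marginal probabilities through a posterior moment generating function, and conjectured that long tests are approximately log-linear of order two. Zhang and Stout (1997) gave counterexamples. We know of no earlier determination of the order needed under general normal effects.

The answer is governed by the largest between-site variance $v$ of a log odds. For normal effects, bounded cliques and $v\geq 1$, order $O(v+\sqrt v\log(1/\delta))$ gives error $\delta$ in every log cell probability (Theorem 3.2). For large $v$ and $\delta\le 1/10$, neither term can be improved (Theorem 5.1).

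In the worst case the transition is abrupt. Ignoring the random effects costs at most $v/2$ in Kullback–Leibler divergence. On certain graphs of maximum degree three, all interactions of order up to $cv$ together reduce this bound by only a constant factor (Theorem 4.1). A sufficiently large multiple of $v$, on the other hand, reduces it to $e^{-\sqrt v}$. The same construction shows that independent normal effects of any fixed positive variance can require order proportional to $n$. Hence the saturated model of Johnson and Hoeting cannot in general be replaced, even approximately, by a graph with cliques of size $o(n)$.

The upper bound rests on a dimension-free polynomial approximation of a cumulant generating function. Bizeul and Klartag (2025) study polynomial approximation in mean square under log-concave laws, whereas we need an approximation that is uniform in the tilting parameter. Our tools come from quantum sampling. We factor the Laplacian of Witten (1982) and filter out its ground state, as do Leng et al. (2025). We truncate a Dyson series, as do Low and Wiebe (2018), and we move between square roots of densities in small steps, as do Aharonov and Ta-Shma (2003). A weighted norm lets us combine these steps without losing a logarithmic factor.

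## 2 Preliminaries and notation

### 2.1 Notation

Let $\Phi$ be a finite set of responses, each with finitely many levels, and let $\mathcal G$ be an undirected graph on $\Phi$ whose largest clique has $\omega$ vertices. We hold the covariates fixed and absorb them into the fixed effects. The REDR probability of the cell $y$ at one site is then

$$p_\epsilon(y)\propto p_0(y)e^{\epsilon(y)},\qquad \log p_0(y)=\sum_f\beta_f(y_f),\qquad \epsilon(y)=\sum_f\epsilon_f(y_f),$$

where $p_0$ is a probability table and $f$ runs over the complete sets of $\mathcal G$. All random terms vanish at a reference cell $y^*$. The *marginal table* is $\bar p=\mathbb E\,p_\epsilon$.

The model is *normal* if the $\epsilon_f$ are jointly normal with mean zero, possibly with singular covariance. Our upper bound allows any dependence between them, and all our examples use independent effects. The *variance index* is

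$$v=\max_{y,y'}\operatorname{Var}\{\epsilon(y)-\epsilon(y')\}.$$

Adding the same random variable to every $\epsilon(y)$ changes neither $\bar p$ nor $v$. We may therefore code binary main effects by $\pm1$ when convenient.

### 2.2 Interaction order

A function of $y$ has *order* at most $r$ if it is a sum of functions of at most $r$ responses each. Let $\mathcal E_r$ be the set of positive tables whose logarithm has order at most $r$. By the Hammersley–Clifford theorem, $\mathcal E_r$ contains every positive table that is Markovian for a graph with cliques of size at most $r$.

We measure error by the total variation distance $\mathrm{TV}$, and by

$$\mathrm{KL}(p\|q)=\sum_yp(y)\log\frac{p(y)}{q(y)}\ \le\ d_\infty(p,q)=\max_y\Big|\log\frac{p(y)}{q(y)}\Big|.$$

Since $\bar p(y)/p_0(y)=\mathbb E\{\sum_{y'}p_0(y')e^{\epsilon(y')-\epsilon(y)}\}^{-1}$, Jensen's inequality, applied once to the sum and once to the expectation, shows that every normal model satisfies

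$$d_\infty(\bar p,p_0)\le v/2. \tag{1}$$

The letters $c$ and $C$, with or without subscripts, denote positive absolute constants. Results quoted from the literature are stated in Appendix A.

## 3 Marginalization over normal random effects

In this section $L$ is a positive integer, and $U$ is a smooth convex function on $\mathbb R^m$ with $|\nabla U|\le L$. With $\gamma$ the standard normal law, put

$$\Lambda(t)=\log\int e^{t\cdot\xi-U(\xi)}\,d\gamma(\xi),\qquad d\nu_t=e^{t\cdot\xi-U(\xi)-\Lambda(t)}\,d\gamma .$$

We will approximate $\Lambda$ on the ball $|t|\le L$, and $\|\cdot\|_\infty$ denotes the supremum over this ball.

Let $\mathcal H$ be the complex space $L^2(\nu_0)$. It contains the unit vectors $\psi_t=(d\nu_t/d\nu_0)^{1/2}$, and we write $\Pi_t$ for the orthogonal projection onto $\psi_t$. By (A1), $0\preceq\nabla^2\Lambda\preceq I$. Hence

$$\langle\psi_s,\psi_t\rangle=\exp\Big\{\Lambda\Big(\frac{s+t}2\Big)-\frac{\Lambda(s)+\Lambda(t)}2\Big\}\ge e^{-|s-t|^2/8},$$

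and so

$$\|\Pi_s-\Pi_t\|=(1-\langle\psi_s,\psi_t\rangle^2)^{1/2}\le|s-t|/2. \tag{2}$$

Our first result approximates these projections.

**Lemma 3.1.** *For each integer $j\ge1$ there is a polynomial $P_j(t)$ of degree at most $4jL$, with bounded operators on $\mathcal H$ as coefficients, such that $\|\Pi-P_j\|_\infty\le3e^{-j}$.*

*Proof.* Let $A:\mathcal H\to\mathcal H^m$ be the closure of the gradient on $C_c^\infty(\mathbb R^m)$, and let $A_tg=Ag-tg/2$. For smooth, compactly supported $g=f\psi_t$ we have $A_tg=\psi_t\nabla f$. Taking for $f$ a sequence of cutoff functions shows that $\psi_t$ is in the domain and that $A_t\psi_t=0$. By (A1),

$$\|A_tg\|^2=\int|\nabla f|^2d\nu_t\ge\|g\|^2-\|\Pi_tg\|^2,$$

and the inequality extends to the domain of $A$. Thus $A_t^*A_t\ge I$ on the orthogonal complement of $\psi_t$, and $\|e^{-jA_t^*A_t}-\Pi_t\|\le e^{-j}$.

On $\mathcal H\oplus\mathcal H^m$ consider the self-adjoint operator

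$$D_t=\begin{pmatrix}0&A_t^*\\A_t&0\end{pmatrix}.$$

If $T\sim N(0,2j)$, then $\mathbb E\,e^{iTD_t}=e^{-jD_t^2}$, whose upper left block is $e^{-jA_t^*A_t}$. Discarding the event $|T|>2j$ changes this expectation by at most $e^{-j}$ in norm.

The difference $D_t-D_0$ is linear in $t$ and has norm $|t|/2$. For $|T|\le2j$ and $|t|\le L$, the $k$th term of the Dyson series (A2) for $e^{iTD_t}$ is therefore a polynomial of degree $k$ in $t$ with norm at most $(jL)^k/k!$. The terms with $k>4jL$ contribute at most

$$e^{-4jL}\sum_k(ejL)^k/k!=e^{-(4-e)jL}\le e^{-j}.$$

Let $P_j$ be the upper left block of the expectation, over $|T|\le2j$, of the remaining terms. The three errors give the result. □

Next we pass from the projections to the vectors themselves. Put $\theta=e^{1/(400L)}$. For an operator-valued function $F$ on the ball, define

$$\|F\|_*=\inf\sum_k\theta^{\deg F_k}\|F_k\|_\infty,$$

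where the infimum is over all expansions $F=\sum_kF_k$ into polynomials. This norm is countably subadditive and submultiplicative. It does not increase when $t$ is replaced by $at$ with $0\le a\le1$. If $\|F\|_*<M$, then keeping the terms of degree less than $d$ gives a polynomial within $M\theta^{-d}$ of $F$.

**Lemma 3.2.** *For each integer $d\ge1$ there is an $\mathcal H$-valued polynomial $\chi$ of degree less than $d$ with $\|\psi_t-\chi(t)\|\le2^L\theta^{-d}$ for all $|t|\le L$.*

*Proof.* Writing $\Pi-P_6=\sum_{j\ge7}(P_j-P_{j-1})$, we obtain from Lemma 3.1

$$\|\Pi-P_6\|_*\le\sum_{j\ge7}3(1+e)e^{-j}e^{j/100}<0.02 .$$

Also $\theta^{\deg P_6}\le e^{0.06}<1.07$, so $\|\Pi\|_*\le1.07\times1.02+0.02<1.2$.

For $k=1,\dots,L$ let $\Delta_k(t)=\Pi_{kt/L}-\Pi_{(k-1)t/L}$. By (2), $\|\Delta_k\|_\infty\le1/2$. Replacing both projections by $P_6$ gives $\|\Delta_k\|_*\le1.07\times0.54+0.04<0.7$. The binomial series now shows that

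$$T_k(t)=\Pi_{kt/L}\{I-\Delta_k(t)^2\}^{-1/2}\quad\text{satisfies}\quad\|T_k\|_*\le\frac{1.2}{\sqrt{1-0.49}}<2 .$$

This is the usual map between nearby projections (Kato, 1966). To see its effect, write $\psi=\psi_{(k-1)t/L}$, $\psi'=\psi_{kt/L}$ and $a=\langle\psi,\psi'\rangle>0$. Direct calculation gives $\Delta_k^2\psi=(1-a^2)\psi$, and hence $T_k\psi=\Pi_{kt/L}\psi/a=\psi'$. It follows that $\psi_t=T_L(t)\cdots T_1(t)\psi_0$. The product has $\|\cdot\|_*$-norm less than $2^L$, and truncating it proves the lemma. □

These lemmas give a degree bound in which the dimension $m$ does not appear.

**Theorem 3.1.** *Let $0<\delta\le1$ and $d=\lceil400L\{2L+\log(1/\delta)\}\rceil$. There is a real polynomial $Q$ of degree at most $2d$ with $\|\Lambda-Q\|_\infty\le\delta$.*

*Proof.* Integration by parts gives $\nabla\Lambda(t)=t-\int\psi_t^2\,\nabla U\,d\nu_0$. Take $\chi$ from Lemma 3.2, whose error is at most $\eta=2^Le^{-2L}\delta\le1$. Then $\mu(t)=\int|\chi(t)|^2\nabla U\,d\nu_0$ is a real vector-valued polynomial of degree at most $2d-2$. It differs from $\int\psi_t^2\nabla U\,d\nu_0$ by at most $L\eta(2+\eta)\le3L\eta$. Put

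$$Q(t)=\Lambda(0)+\frac{|t|^2}2-\int_0^1t\cdot\mu(at)\,da .$$

Then $\|\Lambda-Q\|_\infty\le3L^2\eta\le\delta$, because $3L^22^L\le e^{2L}$ for every integer $L\ge1$. □

We now return to the REDR model.

**Theorem 3.2.** *Consider a normal REDR model with variance index at most $v$, where $v\ge1$. For every $0<\delta\le1$ there is a table $q\in\mathcal E_r$ with*

$$d_\infty(\bar p,q)\le\delta\qquad\text{and}\qquad r\le C\omega\{v+\sqrt v\log(1/\delta)\}.$$

*Proof.* Write $\epsilon(y)=\xi\cdot t(y)$ with $\xi$ standard normal. Each coordinate of $t(y)$ has order at most $\omega$, and $|t(y)|^2\le v$ because $\epsilon(y^*)=0$. The function $U(\xi)=\log\sum_yp_0(y)e^{\xi\cdot t(y)}$ is smooth and convex. Its gradient is an average of the $t(y)$, so we may take $L=\lceil\sqrt v\rceil$. As in Holland (1990),

$$\log\bar p(y)=\log p_0(y)+\Lambda\{t(y)\}.$$

Apply Theorem 3.1 with accuracy $\delta/2$, and let $q(y)\propto p_0(y)e^{Q\{t(y)\}}$. Then $q\in\mathcal E_{2d\omega}$, and normalization adds at most $\delta/2$ to the error. □

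A sample of $M$ individuals from one site follows a normal model on $M$ disjoint copies of $\mathcal G$ with shared effects. Theorem 3.2 therefore covers their joint law, with $M^2v$ in place of $v$.

## 4 Switched code models

We now construct models that attain the term $v$. The random effects will select an almost uniformly distributed word of an error-correcting code. Some responses act as switches, each of which can be on only if the word passes a parity check, and the fixed effects favor switching on. In the marginal table, a switch that is off is then strong evidence that its check has failed. We will show that low-order interactions cannot express this.

### 4.1 Model formulation

The first lemma turns local constraints into fixed effects on a sparse graph.

**Lemma 4.1.** *Let $M$ binary variables, called primary, be subject to $M'$ constraints on at most $20$ variables each. There are at most $M+CM'$ binary responses, including the primary ones, a triangle-free graph on them of maximum degree at most three, and a sum $H\ge0$ of vertex and edge terms, such that*

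1. *restriction to the primary variables is a bijection from the zeros of $H$ to the solutions of the constraints;*
2. *on the zeros of $H$, each response is a function of at most $20$ primary variables.*

*Proof.* Evaluate each constraint by a bounded circuit of AND and NOT gates, with a new variable for each gate. Following Rosenberg (1975), enforce $z=xy$ by the nonnegative penalty $xy-2xz-2yz+3z$. Enforce $z=1-x$ by $(x+z-1)^2$, and charge $1-z$ for the output $z$ of each circuit. The sum is a multilinear quadratic polynomial.

Now replace each variable by a path of copies, using a separate copy for each product term in which it occurs and assigning its linear term to the first copy. Penalize each disagreement along a path by more than the sum of the absolute values of all coefficients. The zeros are unchanged apart from copying. The edges between different paths form a matching, so the graph has the stated form. □

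Let $N$ be a large multiple of $6$. By (A3), there is a linear code $\mathcal C\subseteq\mathbb F_2^N$, defined by $N/2$ checks on at most six bits each, with minimum distance at least $\rho N$. Here $\rho\in(0,1)$ is an absolute constant, and $|\mathcal C|\ge2^{N/2}$. Fix

$$\kappa=1/500,\qquad\tau=3/(2\kappa\rho^2).$$

In both of our models the primary variables include a word $x$ constrained to lie in $\mathcal C$, copies $x_{i1},\dots,x_{iB}$ constrained to equal $x_i$, and switches $s_1,\dots,s_J$. Further variables and constraints are specified below. With $H$ from Lemma 4.1 and independent standard normal $\xi_{il}$, set

$$p_0\propto\exp\Big(-\lambda H+\alpha\sum_js_j\Big),\qquad\epsilon=\frac\tau{\sqrt B}\sum_{i,l}\xi_{il}(2x_{il}-1). \tag{3}$$

There are $NB$ random main effects, each with variance $4\tau^2/B$ on the log odds scale, so $v=4\tau^2N$.

As $\lambda\to\infty$, the table $\bar p$ converges to a table $\bar p^*$ supported on the solutions. On the solutions $\epsilon$ equals $h_\xi(x)=\tau\xi\cdot\hat x$, where $\hat x_i=2x_i-1$ and $\xi$ is standard normal in $\mathbb R^N$.

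The next lemma says that the word is close to uniform even when the fixed effects are not. Its proof uses the winner gap idea of Beier and Vöcking (2006).

**Lemma 4.2.** *Let $w:\mathcal C\to[1,e^b]$. Given $\xi$, draw $X\in\mathcal C$ with probabilities proportional to $w(x)e^{h_\xi(x)}$. The event $\mathcal A=\{\|\xi\|_1\le2N\}$ has probability at least $1-e^{-N}$, and for every $x\in\mathcal C$,*

$$\Pr(X=x,\ \mathcal A)\le\frac{e^{\kappa b}}{(1-\kappa)|\mathcal C|}.$$

*Proof.* A union bound over sign vectors gives $\Pr(\mathcal A^c)\le2^Ne^{-2N}\le e^{-N}$. Fix $x$, and let $g=\max_{\mathcal C}h_\xi-h_\xi(x)$. We claim that

$$\Pr(g\le a,\ \mathcal A)\le e^{\kappa a}/|\mathcal C|\qquad(a>0). \tag{4}$$

On $\mathcal A$ we have $g\le4\tau N$, so we may assume that $a\le4\tau N$. Put $\zeta=a/(2\tau\rho N)\le2/\rho$. Replacing $\xi$ by $\xi+\zeta\hat x$ raises the score of $x$ by at least $a$ relative to every other word. This translation therefore maps the event in (4) into the set where $x$ is a maximizer. That set has probability $1/|\mathcal C|$, by symmetry under translation in $\mathcal C$. On $\mathcal A$, the ratio of the normal density at $\xi$ to that at $\xi+\zeta\hat x$ is

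$$\exp(\zeta\xi\cdot\hat x+\zeta^2N/2)\le\exp(3\zeta N/\rho)=e^{\kappa a}.$$

This proves (4). Finally, $\Pr(X=x\mid\xi)\le\min(1,e^{b-g})=\int_0^\infty e^{-u}1\{g\le b+u\}\,du$. Integrating (4) completes the proof. □

### 4.2 Kullback–Leibler error

Let $1\le J\le N/4$. Choose $a_1,\dots,a_J\in\mathbb F_2^N$ so that

$$\text{every nontrivial sum of the }a_j\text{ is at Hamming distance more than }N/100\text{ from }\mathcal C^\perp. \tag{5}$$

Such vectors exist. A Hamming ball of radius $N/100$ has at most $2^{N/8}$ points, so a uniformly random choice fails with probability at most $2^{N/4}2^{N/8}2^{-N/2}<1$. By (5), the map $\ell(x)=(a_1\cdot x,\dots,a_J\cdot x)$ sends $\mathcal C$ onto $\mathbb F_2^J$.

The checks must be carried out without exposing their partial sums. We use parity constraints on an expander, as in Urquhart (1987), in the role of the random masks of Ishai et al. (2003). By (A4), there is an $18$-regular multigraph on $\{1,\dots,N\}$, with edge set $E$, in which at least $|I|$ edges leave each vertex set $I$ of size at most $N/2$. Add primary variables $z_{je}$, for $j\le J$ and $e\in E$, with the constraints

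$$z_{je}\le s_j,\qquad\sum_{e\ni i}z_{je}=s_ja_{ji}x_i\pmod2\quad(1\le i\le N). \tag{6}$$

If $s_j=0$, the only solution is $z_j=0$. If $s_j=1$, there are no solutions when $\ell_j(x)=1$, and $2^{|E|-N+1}$ solutions when $\ell_j(x)=0$, since the multigraph is connected. In (3) take $e^\alpha=99\cdot2^{-(|E|-N+1)}$.

Under $\bar p^*$, the word $X$ then follows Lemma 4.2 with

$$w(x)=100^{J-|\ell(x)|},$$

where $|\cdot|$ denotes Hamming weight. Given $X$, each switch whose check is passed is independently on with probability $0.99$. Given also the switches, the $z_j$ are uniform on the solutions of (6).

Let $\Omega_{s,u}$ be the set of zeros of $H$ with switch vector $s$ and $\ell(x)=u$. It is nonempty exactly when $s_ju_j=0$ for all $j$, and its size $n_s$ then does not depend on $u$.

**Lemma 4.3.** *If $F$ has order at most $N/2000$, its average over a nonempty set $\Omega_{s,u}$ does not depend on $u$.*

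*Proof.* Fix $s$. By Lemma 4.1, on the zeros of $H$ the function $F$ is a linear combination of characters

$$(-1)^{a\cdot x+\sum_{j:s_j=1}b_j\cdot z_j},\qquad|a|+\sum_j|b_j|\le N/100 .$$

First average such a character over the $z_j$, with $x$ fixed. Each $z_j$ ranges over a coset of the cycle space. The average is therefore zero unless each $b_j$ is the indicator of the edges leaving some vertex set $I_j$. In that case we may take $|I_j|\le N/2$, and then $|I_j|\le|b_j|$. By (6), $b_j\cdot z_j=\sum_{i\in I_j}a_{ji}x_i$. The character thus equals $(-1)^{a'\cdot x}$ for a fixed $a'$ with $|a'|\le N/100$.

Now average over $\{x\in\mathcal C:\ell(x)=u\}$. The result is zero unless $a'\in\mathcal C^\perp+\operatorname{span}(a_1,\dots,a_J)$. In that case (5) forces $a'\in\mathcal C^\perp$, and the result is one. Neither case depends on $u$. □

**Theorem 4.1.** *Let $N$ be a sufficiently large multiple of $6$, and let $1\le J\le N/4$ and $B\ge1$ be integers. There is a normal REDR model with the following properties.*

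1. *It has at most $CN(J+B)$ binary responses, and its graph is triangle-free with maximum degree at most three.*
2. *Its only random effects are $NB$ independent main effects of variance $4\tau^2/B$, so that $v=4\tau^2N$.*
3. *$\mathrm{KL}(\bar p\|q)\ge J/8$ for every $q\in\mathcal E_r$ with $r\le N/2000$.*

*Proof.* The first two properties hold for the model above. We prove the third first for $\bar p^*$.

Let $S$ be the switch vector, let $W=\ell(X)$, and let $\pi$ be their joint law. Translation by an element of $\ker\ell\cap\mathcal C$ preserves both $w$ and the law of the process $h_\xi$. Hence $\bar p^*$ is constant on each $\Omega_{s,u}$.

By Lemma 4.3, the geometric mean of $q$ over $\Omega_{s,u}$ is a number $g_s$ that does not depend on $u$. Geometric means do not exceed arithmetic means, so $\sum_s2^{J-|s|}n_sg_s\le1$. Writing $\operatorname{Ent}$ for Shannon entropy, we obtain

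$$\begin{aligned}\mathrm{KL}(\bar p^*\|q)&=\sum_{s,u}\pi(s,u)\log\frac{\pi(s,u)}{n_sg_s}\\&=\sum_s\pi(s)\log\frac{\pi(s)}{2^{J-|s|}n_sg_s}+\mathbb E(J-|S|)\log2-\operatorname{Ent}(W\mid S)\\&\ge\mathbb E|W|\log2-\operatorname{Ent}(W\mid S).\end{aligned}$$

The last step uses the nonnegativity of the first sum and $J-|S|\ge|W|$.

Given $S$, the vector $W$ is determined by the $J$ indicators of the events $\{S_j=W_j=0\}$. Each event has probability at most $0.01$, so $\operatorname{Ent}(W\mid S)\le0.06J$. Lemma 4.2 and the surjectivity of $\ell$ give

$$\mathbb E(e^{-|W|}\mid\mathcal A)\le\frac{100^{\kappa J}}{(1-\kappa)(1-e^{-N})}\Big(\frac{1+e^{-1}}2\Big)^J\le e^{-0.36J}.$$

By Jensen's inequality, $\mathbb E|W|\ge0.36J(1-e^{-N})\ge J/3$. Therefore $\mathrm{KL}(\bar p^*\|q)\ge J/6$.

It remains to make $\lambda$ finite. For any $\eta>0$ and all large $\lambda$, we have $\bar p\ge(1-\eta)\bar p^*$ in every cell. Since $-\log q\ge0$,

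$$\mathrm{KL}(\bar p\|q)\ge(1-\eta)\{J/6+\operatorname{Ent}(\bar p^*)\}-\operatorname{Ent}(\bar p).$$

The right side does not involve $q$, and it exceeds $J/8$ for small $\eta$ and large $\lambda$. □

The last step also allows every zero variance to be replaced by a small positive one. Two choices of $J$ and $B$ are of particular interest.

With $J=\lfloor N/4\rfloor$ and $B=1$, the model has $O(v^2)$ responses, and all models of order at most $cv$ have Kullback–Leibler error at least $cv$. By (1), this is within a constant factor of the error from ignoring the random effects.

With $J=1$ and $B=\lceil4\tau^2/\sigma^2\rceil$, where $0<\sigma\le1$, every effect has variance at most $\sigma^2$. The number $n$ of responses can be arbitrarily large, and all models of order at most $c\sigma^2n$ have error at least $1/8$.

### 4.3 Total variation error

Kullback–Leibler error can be driven by rare cells. The following variant shows that order proportional to $v$ is also needed in total variation, if the number of responses is unrestricted.

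**Proposition 4.1.** *For every sufficiently large multiple $N$ of $6$ there is a binary normal REDR model with independent effects and $v=4\tau^2N$, on a triangle-free graph of maximum degree at most three, such that $\mathrm{TV}(\bar p,q)\ge1/20$ for every $q\in\mathcal E_r$ with $r\le N/2000$.*

*Proof.* Put $K=|\mathcal C|$. By (A5), there are at most $(K+1)^{2^{N/8}}$ functions on $\mathcal C$ of the form $1\{P(x)\le0\}$ with $P$ a polynomial of degree at most $N/100$. By Hoeffding's inequality, a random $f:\mathcal C\to\{0,1\}$ differs from a given one of them on at most $K/3$ words with probability at most $e^{-K/18}$. Since $2^{N/2}\le K\le2^N$, some $f$ differs from each of them on more than $K/3$ words.

Take a circuit of AND and NOT gates that computes $f$. In (3) use $J=B=1$ and $e^\alpha=99$. Add a primary variable for each gate, constrained to equal $s$ times the value of the gate on its inputs, and constrain the output to equal $s$.

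Every word $x$ has one solution $y(x)$ with $s=0$, in which all gates vanish. It has one solution with $s=1$ if $f(x)=1$, and none otherwise. Thus $X$ follows Lemma 4.2 with $w=100^f$, and $\bar p^*\{y(x)\}=100^{-f(x)}\Pr(X=x)$. That lemma gives

$$\sum_x|\Pr(X=x)-1/K|\le2\Big(\frac{100^\kappa}{1-\kappa}-1+e^{-N}\Big)<0.03 .$$

By Lemma 4.1, $\log q\{y(x)\}$ is a polynomial in $x$ of degree at most $N/100$. Hence $1[q\{y(x)\}\le0.505/K]$ differs from $f(x)$ on more than $K/3$ words. At each of these, $q\{y(x)\}$ is at least $0.495/K$ away from $100^{-f(x)}/K$. Therefore $\mathrm{TV}(\bar p^*,q)\ge(0.165-0.03)/2>1/15$, and a large finite $\lambda$ gives the result. □

## 5 Optimal interaction order

### 5.1 Normal effects

To attain the term $\sqrt v\log(1/\delta)$ we use a star. Let $R\ge2$ and $\sigma=R/\sqrt n$, and for $y_0,\dots,y_n\in\{-1,1\}$ put

$$p_0(y)=2^{-n-1}\prod_{i=1}^n(1+y_0y_i/R),\qquad\epsilon(y)=\sigma\sum_{i=1}^n\xi_iy_i , \tag{7}$$

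with independent standard normal $\xi_i$. Here $v=4R^2$.

**Proposition 5.1.** *Let $0<\delta\le1$ and $r\ge1$. If for every $n$ the marginal table of (7) is within $d_\infty$-distance $\delta$ of a member of $\mathcal E_r$, then $r\ge cR\log(1/\delta)-CR\log R$.*

*Proof.* We first reduce to one variable. Translating $\xi$ gives

$$\frac{\bar p(y)}{p_0(y)}=e^{R^2/2}\,\mathbb E\frac1Z,\qquad Z=\frac12\sum_\pm\prod_{i=1}^n(\cosh u_i\pm R^{-1}\sinh u_i),\qquad u_i=\sigma(\xi_i+\sigma y_i).$$

The logarithm of each factor is $\pm u_i/R+(1-R^{-2})u_i^2/2+O(|u_i|^3)$. Uniformly in $y$, we have $\sum u_i^2\to R^2$ and $\sum|u_i|^3\to0$ in probability. Also $\sum u_i/R=G+R\bar y$, where $G$ is standard normal and $\bar y=n^{-1}\sum_{i=1}^ny_i$. Since $Z\ge1$ by Jensen's inequality, it follows that, uniformly in $y$,

$$\bar p(y)/p_0(y)=e^{1/2}\varphi(R\bar y)+o(1),\qquad\varphi(a)=\mathbb E\operatorname{sech}(G+a).$$

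Let $q$ be the approximating table, and set $y_0=1$. Averaging $\log(q/p_0)$ over permutations of the leaves gives a polynomial of degree at most $r$ in $\bar y$ (Minsky and Papert, 1969). Passing to a subsequential limit in $n$, we obtain a polynomial $Q$ of degree at most $r$ with

$$|\log\varphi-Q|\le\delta\quad\text{on }[-R,R].$$

Next we locate a singularity of $\log\varphi$. The function $\varphi$ is entire, with $|\varphi(z)|\le e^{(\operatorname{Im}z)^2/2}$. On the real line,

$$e^{-1-|a|}\le\varphi(a)\le\min(1,\,2e^{1/2-|a|}).$$

If $\varphi$ had no zero, Hadamard's theorem would make $\log\varphi$ a polynomial of degree at most two, contrary to these bounds. Fix a zero $z_0$, of multiplicity $k$. Neither depends on $R$, $r$ or $\delta$.

We have $|Q|\le R+2\le2R$ on $[-R,R]$, so (A6) gives $|Q(z)|\le2Re^{r|z|/R}$ for all complex $z$. Put $F=\varphi'-Q'\varphi$. By Cauchy's estimates, $|F|$ and $|Q''|$ are at most $M=C_1Re^{C_1r/R}$ on the disc $|z|\le|z_0|+2$. Taylor's formula with step $\sqrt\delta$, applied to $\log\varphi-Q$, then gives $|F|\le C_2M\sqrt\delta$ on $[-1,1]$.

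By (A7), $|F|\le C_3M\delta^{c_1}$ on the unit disc centered at $z_0$. But $F^{(k-1)}(z_0)=\varphi^{(k)}(z_0)$ is a nonzero absolute constant. Cauchy's estimate therefore gives $M\delta^{c_1}\ge c_2$, and taking logarithms proves the result. □

Let $r(v,\delta)$ be the least $r$ with the following property: every normal REDR model on a triangle-free graph, with variance index at most $v$, has a marginal table within $d_\infty$-distance $\delta$ of a member of $\mathcal E_r$.

**Theorem 5.1.** *For all sufficiently large $v$ and all $0<\delta\le1/10$,*

$$c\{v+\sqrt v\log(1/\delta)\}\le r(v,\delta)\le C\{v+\sqrt v\log(1/\delta)\}.$$

*The lower bound holds even for binary responses with independent random main effects.*

*Proof.* The upper bound is Theorem 3.2 with $\omega\le2$. Since $\mathrm{KL}\le d_\infty$, Theorem 4.1 with $J=1$ gives $r(v,\delta)\ge c_1v$. Proposition 5.1 with $R=\sqrt v/2$ gives $r(v,\delta)\ge c_2\sqrt v\log(1/\delta)-C_2v$. A suitable positive combination of these inequalities is the lower bound. □

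### 5.2 Non-normal effects

Without normality, the variance index gives no bound on the order needed for cellwise approximation.

**Proposition 5.2.** *There is a $\delta_0>0$ with the following property. For every $r\ge1$, some binary model on a star, with independent two-point main effects and $v\le1$, has $d_\infty(\bar p,q)>\delta_0$ for all $q\in\mathcal E_r$.*

*Proof.* Let $b$ be large. Under $p_0$, let $y_0$ be uniform on $\{1,2\}$, and given $y_0$ let the $n$ leaves be independent Bernoulli with mean $y_0/(e^b-1)$. Put $\epsilon(y)=b\sum_iI_iy_i$, where the $I_i$ are independent Bernoulli with mean $1/(b^2n)$. Then $v\le1$.

When $\sum I_i=k$, the normalizing constant of $p_\epsilon$ is $(2^k+3^k)/2$. The Poisson limit as $n\to\infty$ gives, uniformly in $y$,

$$\log\frac{\bar p(y)}{p_0(y)}=\log2-b^{-2}+\frac a3+g(a)+o(1),\qquad g(a)=\log\mathbb E\frac1{1+(2/3)^K},$$

where $a=b^{-2}\{1+(e^b-1)\bar y\}$ and $K$ is Poisson with mean $a/3$. The function $g$ is strictly increasing, with values in $[-\log2,0]$. Put $\delta_0=\{g(2)-g(1)\}/4$.

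Suppose that order $r$ gives error at most $\delta_0$ for all large $n$. Averaging as in Proposition 5.1 yields a polynomial $Q$ of degree at most $r$ within $\delta_0$ of $g$ on $[b^{-2},b^{-2}e^b]$. Then $|Q|\le1$ on this interval, while $Q(2)-Q(1)\ge2\delta_0$. Markov's inequality (A6) gives $r^2\ge\delta_0(e^b-1)/b^2$, which is false for large $b$. □

## 6 Conclusions

For pairwise REDR models with normal effects, the worst-case order needed to describe the marginal table to accuracy $\delta\le1/10$ is proportional to $v+\sqrt v\log(1/\delta)$ when $v$ is large. The saturated model used by Johnson and Hoeting (2003) is thus far larger than necessary when $v$ is small compared with the number of responses. When the two are comparable, its order cannot in general be reduced by more than a constant factor.

The approximating models are hierarchical rather than graphical, and we have not controlled how their coefficients depend on the covariates. Our constants are large, and the examples of Section 4 use strong fixed effects. Two questions about the size of those examples remain open. We do not know whether Kullback–Leibler error $cv$ at order $cv$ can occur on a bounded-degree graph with $O(v)$ responses rather than $O(v^2)$. Nor do we know whether Proposition 4.1, whose circuit may be exponentially large, holds with polynomially many responses.

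## A Appendix: Quoted results

**(A1)** (Brascamp and Lieb, 1976.) If a probability law $\nu$ has density $e^{-W}$ on $\mathbb R^m$ with $\nabla^2W\succeq I$, then $\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu$ for every smooth $f\in L^2(\nu)$.

**(A2)** (Dyson series; Kato, 1966, Chapter IX.) If $D$ is self-adjoint and $B$ is bounded, then $e^{iu(D+B)}=\sum_{k\ge0}E_k$ for real $u$. Here $E_k$ is a $k$-linear expression in $B$ with $\|E_k\|\le(|u|\,\|B\|)^k/k!$.

**(A3)** (Gallager, 1963.) There is a $\rho>0$ such that, for all large multiples $N$ of $6$, some binary linear code of length $N$, defined by $N/2$ checks on six bits each, has minimum distance at least $\rho N$.

**(A4)** (Bollobás, 1988.) For all large even $N$ there is a cubic graph on $N$ vertices in which at least $|I|/6$ edges leave each set $I$ with $|I|\le N/2$. Repeating each edge six times gives the multigraph of Section 4.2.

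**(A5)** (Devroye et al., 1996, Chapter 13.) As $P$ ranges over a $d$-dimensional space of real functions on $K$ points, there are at most $(K+1)^d$ distinct sets $\{P\le0\}$.

**(A6)** (Bernstein and Markov; Borwein and Erdélyi, 1995.) If $Q$ has degree at most $r$ and $|Q|\le1$ on $[-1,1]$, then $|Q(z)|\le(|z|+\sqrt{1+|z|^2})^r\le e^{r|z|}$ for complex $z$, and $|Q'|\le r^2$ on $[-1,1]$.

**(A7)** (Two-constants theorem; Ransford, 1995.) Let $\mathcal D$ be an open disc containing $[-1,1]$ and a compact set $\mathcal K$. There is an $\alpha>0$, depending only on $\mathcal D$ and $\mathcal K$, with the following property. If $F$ is holomorphic with $|F|\le M$ on $\mathcal D$, and $|F|\le\eta M$ on $[-1,1]$ with $\eta\le1$, then $|F|\le\eta^\alpha M$ on $\mathcal K$.
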